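# Privacy and disclosure: Tight bounds on sharing information with sequentially arriving agents

Claude

*Autonomous unpublished manuscript*

In the participation game of Ghosh and Ligett, an analyst fixes the noise in a computation in advance, and each participant's privacy improves with the number of others who join. We ask how much the analyst can gain by telling agents about earlier decisions. We consider a large population whose privacy requirements are drawn independently from a fixed continuous distribution. Agents arrive once each, know their position, and anticipate later arrivals.

We show that no disclosure policy asymptotically improves on the participation rate of the best equilibrium without disclosure. What disclosure can provide is a guarantee. A public count of participants has a unique equilibrium, which attains that rate if the noise is multiplied by any factor greater than a constant $\beta\in(2,2.36)$, defined by a differential equation. The constant is optimal: for every smaller factor there is a distribution for which the counter yields an empty database with probability one. In contrast, an analyst who knows the distribution and can commit to randomized private messages can attain the same rate, with high probability and in every sequential equilibrium, using any factor greater than one.

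## 1. INTRODUCTION

Someone asked to contribute data to a noisy average may be willing only if many others contribute too. Ghosh and Ligett [2013] model this as a game. An analyst announces Laplace noise of scale $1/\varepsilon$, and if $n$ of the $N$ agents participate, each receives $(\varepsilon/n)$-differential privacy. An agent participates when the expectation of $\varepsilon/n$ is at most her privacy requirement.

The best equilibrium of this game can have linear participation with noise of order $1/N$. The analyst cannot rely on it, however. If requirements are bounded by $r_{\max}$, the empty database is also an equilibrium once $\varepsilon\ge r_{\max}$. The uniqueness results of Ghosh and Ligett accordingly concern $\varepsilon<r_{\max}$, where for bounded requirements the noise does not vanish as the population grows.

One remedy they suggest is to post the number of participants so far. They note that if agents ignore later arrivals, such a counter never starts when $\varepsilon\ge r_{\max}$. They ask how sharing information compares with their Bayes-Nash setting, and whether more elaborate schemes do better (their §4.2 and §4.3). We answer these questions for schemes that only share information, with agents who arrive once and reason about expected privacy as in the original game.

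**Our contributions.** Fix a continuous distribution $F$ of requirements, write $q=1-F$, and let $\varepsilon=cN$ with $c$ fixed and $N\to\infty$. The agents with requirements at least $\rho$ are numerous enough to protect one another when $c<\rho q(\rho)$. We prove three results.

1. *A limit on all policies.* In every equilibrium of every disclosure policy, participation is exponentially unlikely to exceed the best rate of the original game by a constant (Theorem 3.1).

2. *The exact worst-case cost of a public counter.* If $\beta c<\rho q(\rho)$, then with high probability all agents with requirements at least $\rho$ participate in the counter's unique equilibrium (Theorem 3.7). If $\beta$ is replaced by any smaller constant, there are instances satisfying the condition in which nobody participates (Theorem 3.8).

3. *Private messages remove this cost.* If $c<\rho q(\rho)$, a randomized policy of private messages attracts all these agents with high probability in every sequential equilibrium (Theorem 3.10). It uses no payments and never changes or cancels the computation. It works even when no agent would participate alone.

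The counter's weakness is that it creates known deadlines. For each $k$ there is a last moment at which an agent will agree to be the $k$th participant. Someone who joins close to her deadline risks that a later deadline will be missed, leaving her in a small database. This risk pushes her own deadline earlier, and $\beta$ measures the accumulated effect. Our private policy hides the deadlines.

### 1.1. Related work

That sequential moves can resolve a coordination problem under complete information goes back at least to Farrell and Saloner [1985]. The closest precedent for our analysis of the counter is the crowdfunding model of Alaei et al. [2016]. Their anticipating random walks describe backers who observe a running total and forecast later pledges. They show that outcomes are bimodal, and that a campaign can fail although enough people want the product. Our recursion is of the same kind, and this form of failure is their observation. Their campaigns have a fixed target and a binary outcome, whereas the loss from a stalled database depends on where it stalls. Our contribution on the counter is the resulting differential equation and the exact worst case over distributions. Ellman and Fabi [2022] compare transparency with non-disclosure in crowdfunding.

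Our private policy uses contagion through a chain of rare events, an idea from Rubinstein [1989] that is developed for static information design by Morris et al. [2024]. Doval and Ely [2020] and Sato [2023] study designers who control information about past moves, and Basak and Zhou [2020] use repeated viability tests to select an equilibrium. Closest in its conclusion is the work of Koh et al. [2024], who uniquely implement the largest equilibrium of a dynamic coordination game. Their designer releases information about a payoff-relevant state, and in some state the desired action is dominant. Our analyst has no such state to reveal.

Within privacy, Blum et al. [2015] study differentially private counters in sequential games, and Bassily et al. [2026] study stable data-sharing coalitions whose members choose their own noise. We know of no earlier tight bounds for disclosure in the Ghosh–Ligett game.

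## 2. MODEL

Agents $1,\dots,N$ arrive in this order and know their positions. Agent $t$ privately observes her requirement $r_t$. Requirements are drawn independently from a continuous distribution $F$ on $[0,\infty)$, and $q=1-F$. Each agent makes one irrevocable decision. She obtains $r_t-\varepsilon/n$ if she participates, where $n$ is the final number of participants, and zero otherwise.

As in the original model, the noise cannot depend on $n$, and the analyst cannot promise to cancel the computation. Requirements are independent of the data, and participation decisions are not themselves sensitive.

Throughout, $\varepsilon=cN$ for a fixed $c>0$, so multiplying the noise by $b$ amounts to dividing $c$ by $b$. Constants in asymptotic notation may depend on all fixed parameters.

### 2.1. Disclosure policies and equilibria

The analyst publicly commits to a *disclosure policy*. He draws a secret random seed, independent of the requirements. Each agent then receives a private message from a finite set, determined by the seed and the earlier decisions. A constant message gives the original game. The *public counter* tells each agent how many of her predecessors participated.

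A *profile* $a$ specifies a participation probability $a_t(\mu)$ for each agent $t$ and each message $\mu$ that she can receive. It is *interior* if all these probabilities lie in $(0,1)$. For interior $a$, let
$$P_t^a(\mu)=\mathbb E_a[\varepsilon/n\mid t\text{ receives }\mu\text{ and participates}].$$
We use sequential equilibrium [Kreps and Wilson 1982], in the following form.

*Definition 2.1.* An *equilibrium* consists of thresholds $r_t^*(\mu)$ for which there are interior profiles $a^1,a^2,\dots$ satisfying, for all $t$ and $\mu$,
$$P_t^{a^i}(\mu)\to r_t^*(\mu),\qquad a^i_t(\mu)\to q(r_t^*(\mu)).$$
On receiving $\mu$, agent $t$ participates iff $r_t\ge r_t^*(\mu)$.

Equilibria exist. Apply Brouwer's theorem to the map $a\mapsto q(P^a)$, with coordinates clipped to $[\eta,1-\eta]$, and take a convergent subsequence as $\eta\to0$. Also, if in equilibrium agent $t$ receives $\mu$ and participates with positive probability, then by continuity $r_t^*(\mu)$ is the conditional expectation of $\varepsilon/n$ given that event.

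### 2.2. A benchmark

Define the nonincreasing function
$$Q(c)=\max\big(\{0\}\cup\{x\in(0,1]:x\le q(c/x)\}\big).$$
This is the largest fraction of a large population that a common privacy guarantee can satisfy. It is the limiting form of the first benchmark in §4.3 of Ghosh and Ligett.

The original game has an equilibrium with participation probability at least $Q(c)$. Indeed, its symmetric equilibria are the fixed points of the continuous map
$$a\mapsto q\Big(\mathbb E\Big[\frac{\varepsilon}{1+\mathrm{Bin}(N-1,a)}\Big]\Big).$$
For $a>0$ the expectation is $c(1-(1-a)^N)/a\le c/a$. The map therefore sends $Q(c)$ to at least $Q(c)$, and so has a fixed point in $[Q(c),1]$. When $q(\varepsilon)=0$, zero is a fixed point as well.

## 3. EQUILIBRIUM ANALYSIS

### 3.1. A limit on all policies

Could the analyst exceed $Q(c)$ by keeping agents uncertain about whether turnout will be high? We first show that he cannot, even if he may choose the equilibrium.

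THEOREM 3.1. *For every $F$, $c$ and $\delta>0$, there are $C,\gamma>0$ such that, for every $N$, every disclosure policy and every equilibrium,*
$$\Pr[n>(Q(c)+\delta)N]\le Ce^{-\gamma N}.$$

PROOF. Assume $Q(c)+\delta<1$, since otherwise there is nothing to prove. On $[Q(c)+\delta,1]$ we have $q(c/x)<x$. By compactness, there is $\eta\in(0,1/2)$ with $q(c/(x+2\eta))\le x-2\eta$ throughout this interval. Fix $x$ in the interval, and write $\varphi(x)=\Pr[n>xN]$.

Call an agent *eager* if her threshold at the message she receives is below $c/(x+2\eta)$. Let $A$ be the event that agent $t$ receives a particular such message and participates. If $\Pr[A]>0$, then
$$\frac{c}{x+2\eta}>\mathbb E[\varepsilon/n\mid A]\ge\frac{c}{x+\eta}\Pr[n\le(x+\eta)N\mid A].$$
Hence $\Pr[n>(x+\eta)N\mid A]\ge\eta/2$. Summing over messages and agents, the expected number of eager participants is at most $(2N/\eta)\varphi(x+\eta)$.

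Every other participant has requirement at least $c/(x+2\eta)$. By Hoeffding's inequality, there are at most $(x-\eta)N$ agents with such requirements, except with probability $e^{-2\eta^2N}$. Outside this exception, $n>xN$ requires more than $\eta N$ eager participants. Markov's inequality gives
$$\varphi(x)\le e^{-2\eta^2N}+\frac{2}{\eta^2}\,\varphi(x+\eta).$$
Since $\varphi$ vanishes on $[1,\infty)$, at most $\lceil1/\eta\rceil$ iterations prove the result. □

### 3.2. The public counter

Under the counter, an agent's expected privacy depends only on the count and on the behavior of later agents. Backward induction therefore determines a unique equilibrium.

Let $u_m(k)$ be the expectation of $\varepsilon/n$ when $k\ge1$ agents have participated and $m$ have yet to arrive. An agent who would be the $k$th participant and has $m$ successors uses the threshold $u_m(k)$. Thus $u_0(k)=\varepsilon/k$, and
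$$u_{m+1}(k)=\big(1-q(u_m(k+1))\big)\,u_m(k)+q(u_m(k+1))\,u_m(k+1).\tag{1}$$
This recursion makes sense for all $m\ge0$ and $k\ge1$, and for any nonincreasing $q$ with values in $[0,1]$.

LEMMA 3.2. *The values $u_m(k)$ are nonincreasing in $m$ and in $k$, and $u_m(k)\ge\varepsilon/(k+m)$. If $\tilde u$ solves the recursion with $\tilde q$ in place of $q$, and $q\ge\tilde q$ on $[\varepsilon/N,\infty)$, then $u_m(k)\le\tilde u_m(k)$ whenever $k+m\le N$.*

PROOF. Since (1) is a convex combination, induction on $m$ gives $u_m(k+1)\le u_{m+1}(k)\le u_m(k)$. The first sentence follows.

For the comparison, again use induction on $m$. Write $A=u_m(k)$ and $B=u_m(k+1)$, and similarly $\tilde A,\tilde B$. We have $A\le\tilde A$ and $B\le\tilde B\le\tilde A$. Also $q(B)\ge q(\tilde B)\ge\tilde q(\tilde B)$, because $\tilde B\ge\varepsilon/N$. Therefore
$$(1-q(B))A+q(B)B\le(1-q(B))\tilde A+q(B)\tilde B\le(1-\tilde q(\tilde B))\tilde A+\tilde q(\tilde B)\tilde B.\qquad\square$$

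The lemma lets us compare any population with one that has only two kinds of agents.

*Definition 3.3 (Two-level process).* Fix $p\in(0,1)$ and a real $K>1$. Let $v_m(k)$ solve (1) with $\varepsilon=K$ and $q(r)=p\,\mathbf 1[r\le1]$. The $k$th *deadline* is
$$T_k=\inf\{m:v_m(k)\le1\}.$$

In this process, each agent is independently *willing* with probability $p$. A willing agent who would be the $k$th participant joins iff she has at least $T_k$ successors, and $v_m(k)$ is the resulting expectation of $K/n$. The deadlines are nonincreasing in $k$, and $T_k=0$ for $k\ge K$.

About $K/p$ arrivals suffice to supply $K$ willing agents. We will show that, for small $p$, the process does not start unless there are about $\beta K/p$.

### 3.3. The constant $\beta$

For $z\in(0,1)$, let
$$g(z)=\frac{\ln(1/z)}{1-z}=\int_0^1\frac{ds}{1-(1-z)s}.$$
This function is strictly decreasing and greater than one.

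The following informal picture motivates the definition of $\beta$. Consider participant number $xK$, joining at her deadline with about $yK$ willing agents still to come. If the process stalls soon, her privacy is about $1/x$, and otherwise it is about $1/(x+y)$. She is indifferent when the stalling probability $\pi$ satisfies
$$\frac{\pi}{x}+\frac{1-\pi}{x+y}=1.\tag{2}$$
Lemma 3.5 will show that stalling probability $\pi$ corresponds to a spacing of about $g(\pi)/p$ between deadlines. Solving (2) for $\pi$ leads to the equation
$$-y'(x)=g(\pi(x)),\qquad \pi(x)=x\Big(1-\frac{1-x}{y(x)}\Big),\qquad y(1)=0.\tag{3}$$

LEMMA 3.4. *There is a unique continuous function $y$ on $[0,1]$ that has $y(x)>1-x$ for $x<1$ and satisfies (3), with the differential equation holding on $(0,1)$. It satisfies $x/e\le\pi(x)\le0.58x$ on $(0,1)$. The constant*
$$\beta:=y(0)$$
*lies in $(2,2.36)$.*

PROOF. Put $s=1-x$ and $Y(s)=y(1-s)$. The equation becomes $Y'=G(s,Y)$, where $G(s,Y)=g((1-s)(1-s/Y))$. This function is smooth and decreasing in $Y$ on the region $0<s<1$, $Y>s$. The distance between two solutions is therefore nonincreasing, which proves uniqueness.

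Let $w_0=e/(e-1)=g(1/e)$. On the line $Y=w_0s$ we have $G=g((1-s)/e)>w_0$. So the solution $Y_j$ started on this line at $s=1/j$, for $j\ge2$, stays above it. It then satisfies $1<Y_j'\le g((1-s)/e)$. This bound is integrable, so $Y_j$ extends to $s=1$. Solutions do not cross, so $Y_j$ increases with $j$. By dominated convergence in the integral equation, the limit $Y$ is a solution with $Y(0)=0$.

Now define
$$I(\lambda)=\int_0^1g(\lambda x)\,dx=\sum_{j\ge1}\lambda^{j-1}\Big(\frac{\ln(1/\lambda)}{j}+\frac1{j^2}\Big).$$
Since $g((1-s)/e)$ increases with $s$, we have $w_0s\le Y(s)\le I(1/e)\,s$. For $\lambda=1/e$, the first four terms of the series sum to less than $2.352$. The rest sum to at most $(6/25)e^{-4}/(1-1/e)<0.007$. Hence $\beta\le I(1/e)<2.36$, and the bounds on $Y$ give $x/e\le\pi(x)\le0.58x$.

Finally, $\beta=\int_0^1g(\pi(x))\,dx\ge I(0.58)$, and the first five terms of this series sum to more than $2.001$. □

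### 3.4. Deadlines

Let $G_1,G_2,\dots$ be the gaps between willing agents. They are independent copies of a geometric variable $G$ on $\{1,2,\dots\}$ with mean $1/p$. Write $S_j=G_1+\dots+G_j$ and
$$\psi(\Delta)=\Pr[S_j>j\Delta\text{ for some }j\ge1].$$
We bound $\psi$ by the classical exponential martingale method (see, e.g., [Kingman 1970]). The upper bound below has no error term in $p$, which is why one constant serves for all distributions.

LEMMA 3.5. *For all $p,z\in(0,1)$,*
$$\psi\big(g(z)/p\big)\le z\le\psi\big((1-p)g(z)/p\big).$$

PROOF. For $\Delta>0$, let $J$ be the first $j$ with $S_j>j\Delta$, and let $R=S_J-J\Delta$. Given $J=j$ and $G_1,\dots,G_{j-1}$, memorylessness shows that $R$ is distributed as $G-f$ for some $f\in[0,1)$. So for $\theta>0$,
$$\psi(\Delta)\,\mathbb Ee^{\theta(G-1)}\le\mathbb E[e^{\theta R};J<\infty]\le\psi(\Delta)\,\mathbb Ee^{\theta G}.\tag{4}$$

For the upper bound, take $\Delta=g(z)/p$ and $e^\theta=(1-pz)/(1-p)$, so that $\mathbb Ee^{\theta(G-1)}=1/z$. Put $h=(1+z)/2$. The inequality $\ln(A/B)\ge2(A-B)/(A+B)$, valid for $A>B>0$, gives both
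$$\theta\ge\frac{p(1-z)}{1-ph}\qquad\text{and}\qquad g(z)\ge\frac1h.$$
The second implies $\Delta-1\ge g(z)(1-ph)/p$. Multiplying by the first, $\theta(\Delta-1)\ge\ln(1/z)$. Thus $e^{\theta(S_j-j\Delta)}$ is a nonnegative supermartingale. The middle term of (4) is then at most one, so $\psi(\Delta)\le z$.

For the lower bound, take $e^{-\theta}=1-p(1-z)$ and $\Delta=\ln(1/z)/\theta$. Now $\mathbb Ee^{\theta G}=1/z$, and $e^{\theta(S_j-j\Delta)}$ is a martingale. It is at most one before time $J$. It tends to zero almost surely, since $\mathbb EG<\Delta$ by Jensen's inequality. Optional stopping shows that the middle term of (4) equals one, so $\psi(\Delta)\ge z$. Finally, $\theta\le p(1-z)/(1-p)$ gives $\Delta\ge(1-p)g(z)/p$, and $\psi$ is nonincreasing. □

PROPOSITION 3.6. *Fix $p\in(0,1)$.*

*(1) For every $\delta>0$ and all sufficiently large $K$, we have $pT_k\le(\beta+\delta)K-k$ for $1\le k<K$.*

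*(2) $\liminf_{K\to\infty}pT_1/K\ge(1-p)\beta$.*

PROOF. (1) Let $\ell=\lceil\sqrt K\rceil$. For integers $1\le i,k<K$, define
$$z_i=\min_{\max(1,i-\ell)\le j\le i}\pi(j/K),\qquad \tau_k=\frac1p\Big(2\delta K+\sum_{k\le i<K}g(z_i)\Big).$$
We first check that, uniformly in $k$,
$$p\tau_k/K=y(k/K)+2\delta+o(1).\tag{5}$$
For fixed small $\eta>0$, the terms with $i/K\in[\eta,1-\eta]$ form Riemann sums for the continuous function $g(\pi(x))=-y'(x)$. Since $z_i\ge\max(1,i-\ell)/(eK)$, the other terms contribute $O(\eta\ln(1/\eta))+o(1)$ after division by $K$. Letting $\eta\to0$ gives (5).

We now prove $T_k\le\lceil\tau_k\rceil$ by downward induction on $k$, for all $K$ above a bound independent of $k$. Put $x=k/K$, and start the process with $k$ participants and $m=\lceil\tau_k\rceil$ agents to come. Consider three events.

- $E_1$: $S_j>jg(\pi(x))/p$ for some $j$. By Lemma 3.5, its probability is at most $\pi(x)$.
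- $E_2$: $S_j>jg(0.58)/p$ for some $j>\ell$. Since $g(0.58)>1$, Chernoff bounds give probability $e^{-\Omega(\sqrt K)}$.
- $E_3$: fewer than $(y(x)+\delta)K$ of the $m$ agents are willing. By (5) and Hoeffding's inequality, its probability is $e^{-\Omega(K)}$.

Suppose none of these occurs, and let $k+j<K$. If $j\le\ell$, then $z_k,\dots,z_{k+j-1}$ are all at most $\pi(x)$. For every $j$, they are at most $0.58$. In either case $S_j\le\tau_k-\tau_{k+j}$, so the inductive hypothesis gives $m-S_j\ge T_{k+j}$. The deadlines with $k+j\ge K$ are zero. Hence every willing agent joins, and $n\ge(x+y(x)+\delta)K$.

Since $K/n\le1/x\le K$ always holds, we obtain
$$v_m(k)\le\frac{\pi(x)}x+\frac{1-\pi(x)}{x+y(x)+\delta}+Ke^{-\Omega(\sqrt K)}.$$
By (2), the first two terms sum to at most $1-0.42\,\delta/(1+\beta+\delta)^2$. So $v_m(k)\le1$ for large $K$, completing the induction.

Finally, $g>1$ gives $p\tau_k\le p\tau_1-(k-1)$. By (5), $pT_k\le(\beta+3\delta)K-k$ for large $K$. Rescaling $\delta$ proves (1).

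(2) Fix $\delta\in(0,1)$, extend $y$ by zero to $[1,\infty)$, and now set
$$\tau_k=\frac Kp\big((1-p)\,y(k/K)-\delta\big).$$
We claim that for large $K$, $T_k>\tau_k$ for all $k\ge\delta K$.

Suppose this fails along a sequence $K\to\infty$, and for each such $K$ let $k$ be the largest violating index. A violation requires $\tau_k\ge0$, so this index exists and $y(k/K)\ge\delta$. Passing to a subsequence, $k/K\to x\in[\delta,1)$. With $m=\lfloor\tau_k\rfloor\ge T_k$, we have $v_m(k)\le1$.

Run all the processes, started from these pairs $(m,k)$, on one infinite sequence $G_1,G_2,\dots$. Only willing agents join, so the law of large numbers gives, almost surely,
$$\liminf K/n\ge\frac1{x+y(x)-\delta}.$$
Let $A$ be the event that $S_j>j(1-p)g(\pi(x))/p$ for some $j$. By Lemma 3.5, $\Pr[A]\ge\pi(x)$. For each fixed $j$, equation (3) gives
$$\tau_k-\tau_{k+j}\to j(1-p)g(\pi(x))/p.$$
So on $A$ there is a $j$ such that, for all large $K$,
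$$m-S_j\le\tau_{k+j}<T_{k+j},$$
where the last inequality uses the maximality of $k$. Participant number $k+j$ could be no earlier than the $j$th willing agent, and would therefore miss her deadline. Thus on $A$ we have $n<k+j$, and $K/n\to1/x$.

Fatou's lemma and (2) now give
$$\liminf v_m(k)\ge\frac{\pi(x)}x+\frac{1-\pi(x)}{x+y(x)-\delta}>1,$$
a contradiction. This proves the claim. Since $T_1\ge T_{\lceil\delta K\rceil}$, we get $\liminf pT_1/K\ge(1-p)y(\delta)-\delta$. Let $\delta\to0$. □

### 3.5. Tight bounds for the counter

We can now state the counter's guarantee for an arbitrary distribution.

THEOREM 3.7 (GUARANTEE). *Suppose $\beta c<\rho q(\rho)$. In the unique equilibrium of the public counter, with probability $1-e^{-\Omega(N)}$, every agent with requirement at least $\rho$ participates.*

PROOF. Choose $p<q(\rho)$ and $\delta>0$ with $(\beta+2\delta)c\le\rho p$. Put $K=\varepsilon/\rho$, so that $pN\ge(\beta+2\delta)K$. Since $q(r)\ge p\,\mathbf 1[r\le\rho]$, Lemma 3.2 and rescaling give $u_m(k)\le\rho\,v_m(k)$ for $k+m\le N$.

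Let $t_j$ be the position of the $j$th agent with requirement at least $\rho$. By Hoeffding's inequality and a union bound, with probability $1-e^{-\Omega(N)}$ we have $t_j\le(j+\delta K)/p$ for all $j<K$. Proposition 3.6(1) then gives $N-t_j\ge T_j$. For the agents with $j\ge K$ this inequality is automatic.

By induction on $j$, agent $t_j$ finds at least $j-1$ participants. Her threshold is therefore at most $u_{N-t_j}(j)\le\rho$, and she participates. □

The next result shows that $\beta$ cannot be lowered, even for smooth distributions and even if we ask for just one participant.

THEOREM 3.8 (LOWER BOUND). *For every $b\in(1,\beta)$, there are a distribution $F$ with a smooth positive density on $[0,1]$ and constants $c,\rho>0$ such that:*

*(1) $bc<\rho q(\rho)$, and in particular $Q(bc)\ge q(\rho)>0$;*

*(2) for all sufficiently large $N$, the public counter with $\varepsilon=cN$ has $n=0$ with probability one.*

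PROOF. Choose $b'\in(b,\beta)$ and then $p\in(0,1)$ with $b'<(1-p)\beta$. Put $c=p/b'$, and choose $\rho\in(c,1)$ with $\rho^2>b/b'$. Let $F$ have a smooth positive density on $[0,1]$, with
$$q(c)=p,\qquad q(\rho)=\rho p.$$
Then $\rho q(\rho)=\rho^2p>bc$. Taking $x=q(\rho)$ in the definition of $Q(bc)$ proves (1).

On $[c,\infty)$ we have $q(r)\le p\,\mathbf 1[r\le1]$. Taking $K=cN$, Lemma 3.2 gives $u_m(1)\ge v_m(1)$ for all $m<N$. By Proposition 3.6(2), $pN=b'K<pT_1$ for large $N$. So $u_m(1)>1$ for all $m<N$, and no agent agrees to be the first participant. □

### 3.6. Private messages

We now show that the loss in Theorem 3.8 can be avoided by disclosing less.

The analyst will encourage agents until participation lags too far behind a schedule, keeping the permitted lag random and secret. (A hidden noisy threshold is familiar from the sparse vector technique; see [Dwork and Roth 2014].) An agent then has little reason to fear that encouragement will end just after she joins. She might still suspect that the permitted lag is huge and that nobody has joined. To exclude this belief, we also send her message, occasionally, in a rarer situation where participation is already assured.

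**The policy.** Suppose $c<\rho q(\rho)$. Fix constants with
$$c/\rho<\sigma<p<q(\rho),\qquad c/\sigma<\rho'<\rho.$$
Put $\alpha=N^{-2}$, $k_0=\lceil N^{2/3}\rceil$ and $L=N^{1/6}$. The seed has three independent parts:

- a *level* $H\in\{0,\dots,N\}$, with $\Pr[H\ge h]=\alpha^h$;
- a *decoy* $V$, uniform on $\{1,\dots,N\}$;
- a *tolerance* $Z$, exponential with mean $N^{2/3}$.

An agent $t\le H$ receives the message $\star$ if all her predecessors participated. If one of the first $H$ agents declines, every subsequent agent receives *stop*.

If the first $H$ agents all participate, *campaign $H$* begins. Let $k_s$ be the number of participants among the first $s$ agents, and define the *lag*
$$D_s=s-k_s/\sigma-L\min(k_s,k_0).$$
Note that $D_0=0$, and that in campaign $H$ we have $D_s\le0$ for $s\le H$. An agent $t>H$ is *live* if $D_s\le Z$ for all $s<t$. Agents who are not live receive *stop*. A live agent receives the number $H$, except that a live decoy receives $\max(H-1,0)$.

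**Analysis.** A *record at time $t$ of level $h\le t$* is an event specifying:

- that $H=h$, and the value of $V$;
- the first $t$ decisions, in which agents $1,\dots,h$ participate, as does agent $t$ if $t\ge1$;
- that $Z\ge M$, where $M=\max_{s<t}D_s$, and $M=0$ if $t=0$.

We say the campaign *survives* if $D_s\le Z$ for all $s\le N$.

LEMMA 3.9. *Fix a profile $a$ and a record $\mathcal R$ of positive probability, at time $t$ and of level $h$. Suppose $a_s(h)\ge p$ for all $s>t$. For large $N$, uniformly over such profiles and records:*

*(1) given $\mathcal R$, the campaign survives with probability $1-O(N^{-2/3})$;*

*(2) if $t\ge1$, then $\mathbb E[\varepsilon/n\mid\mathcal R]\le\rho'+\varepsilon\Pr[Z>N^{5/6}\mid\mathcal R]$.*

PROOF. With the specified decisions, the first $t$ messages are the same for every $Z\ge M$. So given $\mathcal R$, the variable $Z-M$ is exponential with mean $N^{2/3}$.

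Generate each later decision by comparing an independent uniform variable $U_s$ with the agent's participation probability. Let $X_s=\mathbf 1[U_s\le p]$, and put
$$W=\frac1\sigma+\max_{t\le s\le N}\sum_{i=t+1}^s\Big(1-\frac{X_i}\sigma\Big).$$
The summands are independent and bounded, with mean $1-p/\sigma<0$. Hence $\mathbb Ee^{\gamma(1-X_i/\sigma)}\le1$ for some $\gamma>0$ depending only on $p$ and $\sigma$. The maximal inequality for supermartingales gives $\Pr[W>w+1/\sigma]\le e^{-\gamma w}$. In particular $\mathbb EW=O(1)$. Moreover, $W$ is independent of the seed and the first $t$ decisions.

We have $D_t\le M$. Suppose the campaign fails to survive, and let $s>t$ be the first time with $D_s>Z$. Agents $t+1,\dots,s$ are live, and all of those with $X_i=1$ participate, except possibly the decoy. Thus $D_s\le D_t+W$, and failure implies
$$(Z-M)+(M-D_t)<W.\tag{6}$$
This event has probability at most $\mathbb EW/N^{2/3}$, which proves (1).

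For (2), we first bound the contribution of failure to the expectation.

- If $k_t\le k_0$, then agent $t$'s participation gives $D_t\le M-L$. By (6), failure has probability $e^{-\Omega(L)}$, and it contributes at most $\varepsilon e^{-\Omega(L)}=o(1)$.
- If $k_t>k_0$, failure contributes at most $(\varepsilon/k_0)\cdot O(N^{-2/3})=o(1)$.

If the campaign survives and $Z\le N^{5/6}$, then $D_N\le N^{5/6}$. This gives $n\ge\sigma(N-N^{5/6}-Lk_0)$, and so $\varepsilon/n\le c/\sigma+o(1)$. In the remaining case $Z>N^{5/6}$, and we use $\varepsilon/n\le\varepsilon$. Since $c/\sigma<\rho'$, the bound follows. □

THEOREM 3.10 (PRIVATE MESSAGES). *Suppose $c<\rho q(\rho)$. For all sufficiently large $N$, in every equilibrium of the policy above, every agent with requirement at least $\rho$ participates, except on an event of probability $O(N^{-2/3})$.*

PROOF. Fix an equilibrium and its approximating profiles $a^i$. Say that agent $t$ *trusts* $\mu$ if $r_t^*(\mu)\le\rho$. Since $q(\rho)>p$, trust implies $a_t^i(\mu)\ge p$ for all large $i$. We prove the following statements in the order $A_N,B_N,A_{N-1},\dots,B_1,A_0$.

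- $A_h$: every agent $t>h$ trusts the message $h$.
- $B_h$: agent $h$ trusts $\star$.

At each step we work under $a^i$, with $i$ large enough that every instance of trust established so far gives participation probability at least $p$. We bound $P_t^{a^i}(\mu)$ by $\rho$ and pass to the limit. Write $\zeta=\Pr[Z>N^{5/6}]=e^{-N^{1/6}}$. The statement $A_N$ is vacuous.

*Step 1: $A_h$ implies $B_h$.* Condition on agent $h$ receiving $\star$ and participating. Then $H=h$ with probability at least $1-\alpha$, and $Z$ has its prior distribution, independently of $H$. The part of this event with $H=h$ is a union of records at time $h$. By $A_h$ and Lemma 3.9(2),
$$P_h^{a^i}(\star)\le\rho'+\varepsilon\zeta+\varepsilon\alpha\le\rho$$
for large $N$.

*Step 2: $A_{h+1}$ and $B_{h+1}$ imply $A_h$.* We use downward induction on $t>h$, so assume that all agents after $t$ trust $h$.

The event that $t$ receives $h$ and participates is a disjoint union of records at time $t$. Each has level $h$, or has level $h+1$ with $t$ as the decoy. Lemma 3.9 applies to the former by the induction on $t$, and to the latter by $A_{h+1}$. Given her message, the agent's decision is independent of $Z$. Therefore
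$$P_t^{a^i}(h)\le\rho'+\varepsilon\Pr[Z>N^{5/6}\mid t\text{ receives }h].\tag{7}$$
If $t=h+1$, she receives $h$ only as the first agent of campaign $h$, where she is automatically live. The conditional probability in (7) is then $\zeta$.

Now let $t\ge h+2$, and let $w_j>0$ be the probability that campaign $j$ begins. We have $\Pr[H=h+1]\ge\alpha\Pr[H=h]$, so $B_{h+1}$ gives
$$w_{h+1}\ge\alpha p\,w_h.$$
The event that campaign $h+1$ begins and $V=t$ is a record at time $h+1$, of probability $w_{h+1}/N$. By $A_{h+1}$ and Lemma 3.9(1), the campaign then survives with probability at least $1/2$. Hence
$$\Pr[t\text{ receives }h]\ge\frac{w_{h+1}}{2N}.$$
Whether a campaign begins is independent of $Z$, so
$$\Pr[Z>N^{5/6}\text{ and }t\text{ receives }h]\le\zeta(w_h+w_{h+1}).$$
The last term in (7) is therefore at most
$$2N\varepsilon\zeta\Big(1+\frac1{\alpha p}\Big)=O\big(N^4e^{-N^{1/6}}\big).$$
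In both cases $P_t^{a^i}(h)\le\rho$ for large $N$, so $t$ trusts $h$.

None of these bounds depends on $h$, $t$ or the equilibrium, so a single lower bound on $N$ suffices for the whole induction. We conclude that $A_0$ holds.

With probability $1-\alpha$ we have $H=0$. Apply Lemma 3.9(1) at time zero to the equilibrium profile itself. Campaign $0$ survives with probability $1-O(N^{-2/3})$. On this event every agent receives the message $0$, which she trusts. □

We can summarize the three results in terms of the benchmark.

COROLLARY 3.11. *Fix $F$, $c$ and $\delta>0$. Each of the following holds in every equilibrium, with probability tending to one as $N\to\infty$.*

*(1) Under any disclosure policy, $n/N\le Q(c)+\delta$.*

*(2) For any fixed $b>\beta$, the public counter gives $n/N\ge Q(bc)-\delta$.*

*(3) For any fixed $b>1$, a suitable private policy gives $n/N\ge Q(bc)-\delta$.*

*For every $b\in(1,\beta)$, the conclusion of (2) fails for some $F$, $c$ and $\delta$.*

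PROOF. Statement (1) is Theorem 3.1. For (2) and (3), we may assume $x=Q(bc)>0$. Put $\rho=bc/x$. Then $q(\rho)\ge x$ and $\rho q(\rho)\ge bc$. Apply Theorem 3.7 or Theorem 3.10, together with the law of large numbers. The last sentence follows from Theorem 3.8. □

## 4. FURTHER DIRECTIONS

For agents who arrive once, the best participation rate of the Ghosh–Ligett game is the asymptotic limit of what sharing information can achieve. An exact counter guarantees that rate at a worst-case noise factor of $\beta$, and private messages bring the factor arbitrarily close to one.

### 4.1. Other public policies

Our lower bound of $\beta$ concerns the exact counter. The policy of §3.6 relies on private messages, since the decoy must not see what her predecessors were told. We have not determined the best factor for randomized policies whose messages are visible to all later agents.

### 4.2. Robustness

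The counter requires no knowledge of $F$ on the analyst's part. The private policy requires a suitable schedule rate $\sigma$, commitment to a secret lottery, and agents who reason about very rare events. It would be useful to know how much of its advantage remains when agents perform only a bounded number of steps of such reasoning.

### 4.3. Other directions

Theorem 3.8 identifies the worst case over distributions, but leaves open the counter's exact threshold for a given distribution, such as the uniform one. Our analysis also does not cover the second arrival model suggested by Ghosh and Ligett, in which agents remain present and can postpone their decisions.
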